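\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,textwidth=170mm,textheight=260mm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}
\title{A short proof of the recovery guarantee for joint thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the joint thresholding decoder of Fawzi, To\v{s}i\'{c} and Frossard, which estimates the supports of several compressed signals when these supports are related by unknown transformations. Their main theorem bounds the probability that the decoder misses a given fraction of the atoms. We give a short and self-contained proof of this theorem. It compares each selected atom with the centroid of the true support, and then needs only convexity, a geometric series and one application of Markov's inequality. The resulting bound has a slightly better exponent than the original one, and its prefactor is smaller by a factor $4S^2J$, where $S$ is the sparsity and $J$ the number of sensors.
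\end{abstract}

\section{Introduction}\label{sec:intro}

Sensors that observe the same phenomenon record related signals, and distributed compressed sensing uses this relation to lower the number of measurements that each of them must take. For signals with a common support, the authors in \cite{Baron09} show that a decoder based on inner products finds the support from one measurement per sensor as the network grows. Thresholding has also been analysed for a common support and one-bit measurements \cite{Maly18}, and for a single signal in a redundant dictionary \cite{Rauhut08}. Fawzi, To\v{s}i\'{c} and Frossard \cite{Fawzi11} let the supports differ by unknown transformations. They introduce the Joint Thresholding (JT) decoder and prove an exponential bound on the probability that it misses a given fraction of the atoms.

Their proof, the only one that we know of, has two parts. The first is a concentration inequality for Gaussian chaos of order two. It follows \cite[Appendix A]{Rauhut08}, and so rests on the hypercontractive moment bound for chaos, Stirling's formula, a variance computation and Bernstein's inequality. The second part decomposes the failure event four times: by transformation, by number of errors, by which of two scores deviates, and by atom.

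In this paper, we prove the theorem without the chaos estimates and without decomposing any event. We subtract the centroid of the true support from every candidate atom. The fraction of errors is then bounded, for every realization of the measurements, by an average of centred variables taken from a fixed list. It remains to exponentiate this inequality and take its expectation.

The tools are classical. We keep the deterministic margin estimate of \cite[Appendix B, step 1]{Fawzi11}. Applying Jensen's inequality to an average of selected variables is familiar from the analysis of the Slope estimator; see \cite{Bellec18} and \cite[Lemma 2.20]{Rigollet23}. Our only lemma uses Bernstein's idea of expanding the exponential, together with the usual bound of a product by a sum of squares \cite[Section 2.7]{Vershynin18}. We do not claim that lemma as new: comparable estimates for inner products under a single random projection appear in \cite{Kaban15}. No result from these works is assumed below.

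\section{Problem formulation}\label{sec:problem}

We use the model and the notation of \cite{Fawzi11}. A dictionary $\mathcal{D}\subset\mathbb{R}^N$ contains $K$ atoms of unit norm. For $1\leq j\leq J$, the signal $y_j\neq 0$ is a fixed linear combination of the atoms in a set $\Delta_j^*\subset\mathcal{D}$ of size $S<K$, called its support. Sensor $j$ reports
\begin{equation*}
s_j=A_jy_j\in\mathbb{R}^M,
\end{equation*}
where all the entries of the $M\times N$ matrices $A_1,\dots,A_J$ are independent with law $\mathcal{N}(0,\frac1M)$.

A finite set $\mathcal{T}$ lists the possible relations between the supports. Each $T\in\mathcal{T}$ is a vector $(T_1,\dots,T_J)$ of one-to-one maps from $\mathcal{D}$ to itself, with $T_1$ the identity. Some unknown $T^*\in\mathcal{T}$ satisfies $T_j^*(\Delta_1^*)=\Delta_j^*$ for all $j$. The decoder has to estimate the supports from $\{s_j\}$, $\{A_j\}$, $S$, $\mathcal{D}$ and $\mathcal{T}$.

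Two of these conventions are tacit in \cite{Fawzi11}. Unit norms are used there when the concentration lemma is applied to atoms. Injectivity is used when a sum over $T_j(\Delta_1)$ is rewritten as a sum over $\Delta_1$. The theorem needs both.\footnote{Rescaling the dictionary rescales the margin $\eta$ of Eq.(\ref{eq:threshold}) without changing which atoms are selected. For injectivity, take orthonormal atoms $e_1,e_2,e_3$, $J=S=2$ and $y_1=y_2=2e_1+e_2$, and let $T_2$ be either the identity or the constant map to $e_1$. As $M\to\infty$, the sum of the two largest values of $d_T$ (Section \ref{sec:JT}) tends in probability to $6$ in the first case and to $7$ in the second. The decoder thus misses an atom with probability tending to one.}

\section{Joint thresholding algorithm}\label{sec:JT}

For every $T\in\mathcal{T}$, the JT decoder \cite[Algorithm 1]{Fawzi11} computes the numbers $d_T(\varphi)=\sum_{j=1}^J s_j\cdot A_jT_j(\varphi)$, $\varphi\in\mathcal{D}$, and adds up the $S$ largest. It returns the vector $\widehat{T}$ with the highest total, the corresponding set $\widehat{\Delta}_1$ of $S$ atoms, and the supports $\widehat{\Delta}_j=\widehat{T}_j(\widehat{\Delta}_1)$. Ties may be broken by any rule. In other words, $(\widehat{\Delta}_1,\widehat{T})$ maximizes the score
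\begin{equation*}
\Psi_s(\Delta_1,T)=\sum_{j=1}^J\sum_{\varphi\in T_j(\Delta_1)}s_j\cdot A_j\varphi
\end{equation*}
over all $T\in\mathcal{T}$ and all sets $\Delta_1$ of $S$ atoms. The coefficients are then fitted by least squares, which leaves the supports unchanged. All that we use about the decoder is
\begin{equation}\label{eq:optimal}
\Psi_s(\widehat{\Delta}_1,\widehat{T})\geq\Psi_s(\Delta_1^*,T^*).
\end{equation}

\section{Theoretical analysis}\label{sec:analysis}

The quality of the estimated supports is measured by the \emph{recovery rate}
\begin{equation*}
R=\frac{1}{SJ}\sum_{j=1}^J|\Delta_j^*\cap\widehat{\Delta}_j|.
\end{equation*}
We write $m_y=\min_j\|y_j\|_2$ and $M_y=\max_j\|y_j\|_2$. The two assumptions are those of \cite{Fawzi11}:
\begin{itemize}
\item The uncompressed signals separate their supports from the other atoms with a margin $\eta>0$. That is, for every $j$,
\begin{equation}\label{eq:threshold}
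\min_{\varphi\in\Delta_j^*}|y_j\cdot\varphi|>\max_{\psi\in\mathcal{D}\setminus\Delta_j^*}|y_j\cdot\psi|+\eta\|y_j\|_2.
\end{equation}
\item For every $j$ and every $\varphi\in\Delta_j^*$, we have $y_j\cdot\varphi\geq0$.
\end{itemize}
Since the atoms have unit norm, Eq.(\ref{eq:threshold}) forces $\eta<1$. Together, the two assumptions give
\begin{equation}\label{eq:margin}
y_j\cdot(\varphi-\psi)\geq\eta m_y\qquad\text{for all }\varphi\in\Delta_j^*,\ \psi\in\mathcal{D}\setminus\Delta_j^*.
\end{equation}

Each measurement enters the score through a product of two Gaussian variables. The following scalar estimate controls such a product, and it requires no information on how the two factors depend on each other.

\begin{lem}\label{lem:product}
Let $U$ and $V$ be centred Gaussian variables of variance at most $1$, with any joint distribution. Then, for $0\leq\lambda\leq\frac18$,
\begin{equation*}
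\mathbb{E}\,e^{\lambda(UV-\mathbb{E}[UV])}\leq e^{2\lambda^2}.
\end{equation*}
\end{lem}
Appendix A proves it by summing a geometric series. We can now state the recovery guarantee.

\begin{thm}[Recovery rate of JT]\label{thm:main}
Under the two assumptions above, for any $0<\alpha\leq1$,
\begin{equation}\label{eq:main}
\mathbb{P}(R\leq1-\alpha)\leq\frac{K|\mathcal{T}|}{S}\exp\left(-\frac{1}{32}MJ\eta^2\alpha^2\frac{m_y^2}{M_y^2}\right).
\end{equation}
\end{thm}
The complete proof is in Appendix B.

Theorem 4.1 of \cite{Fawzi11} states that
\begin{equation*}
\mathbb{P}(R\geq1-\alpha)\geq1-4SJK|\mathcal{T}|\exp\left(-CMJ\eta^2\alpha^2\frac{m_y^2}{M_y^2}\right),\qquad \frac1C=\frac{32e}{\sqrt{6\pi}}+4e\sqrt2=35.41\ldots
\end{equation*}
As $C<\frac1{32}$ and $\frac1S<4SJ$, this follows from Eq.(\ref{eq:main}) for all values of the parameters.

The gain in the prefactor reflects the steps that have been removed. The variables in our proof do not depend on the number of errors, so there is no sum over its $SJ$ possible values. The centroid puts the fluctuations of the true score and of the selected score into the same variable, and only upward deviations of this variable matter. This removes the factor $4$. The factor $\frac1S$ is the weight of one atom in the average.

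\begin{cor}[Number of measurements]\label{cor:measurements}
Let $0<\alpha\leq1$ and $0<\delta<1$. Then $R>1-\alpha$ with probability at least $1-\delta$ whenever
\begin{equation*}
MJ\geq\frac{32}{\eta^2\alpha^2}\,\frac{M_y^2}{m_y^2}\,\log\frac{K|\mathcal{T}|}{S\delta}.
\end{equation*}
\end{cor}
\begin{proof}
Under this condition, the right-hand side of Eq.(\ref{eq:main}) is at most $\delta$.
\end{proof}

The same bounds hold for sensing matrices whose entries are independent and uniform on $\{\pm1/\sqrt{M}\}$. Indeed, the proofs use only that the rows $g$ of the matrices $\sqrt{M}A_j$ are independent and satisfy
\begin{equation*}
\mathbb{E}[(g\cdot u)(g\cdot v)]=u\cdot v,\qquad \mathbb{E}(g\cdot u)^{2n}\leq1\cdot3\cdots(2n-1)\,\|u\|_2^{2n}\quad(n\geq1)
\end{equation*}
for all $u,v\in\mathbb{R}^N$. For random signs the identity is immediate, and the inequality is Khintchine's classical comparison. In the expansion of $(g\cdot u)^{2n}$, the terms with an odd exponent have mean zero. The others have nonnegative coefficients, and the even moments of a sign are at most those of a standard Gaussian.

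\section{Conclusion}\label{sec:conclusion}

We have derived the recovery guarantee of \cite{Fawzi11}, in a slightly stronger form, from one deterministic inequality and one exponential moment. The argument applies to any decoder whose output satisfies Eq.(\ref{eq:optimal}). The greedy variant of JT used in the experiments of \cite{Fawzi11} need not have this property, and its analysis is a natural next question.

\section*{Appendix A: Proof of Lemma \ref{lem:product}}

We have $|UV|^n\leq\frac12(U^{2n}+V^{2n})$, and the moment of order $2n$ of a standard Gaussian is $1\cdot3\cdots(2n-1)$. Hence, for $n\geq2$,
\begin{equation*}
\frac{\mathbb{E}|UV|^n}{n!}\leq\frac32\cdot\frac53\cdots\frac{2n-1}{n}\leq\frac32\,2^{n-2}.
\end{equation*}
We expand the exponential and bound the terms of order $n\geq2$ by their absolute values. Since $2\lambda\leq\frac14$,
\begin{equation*}
\mathbb{E}\,e^{\lambda UV}\leq1+\lambda\mathbb{E}[UV]+\frac32\lambda^2\sum_{n\geq2}(2\lambda)^{n-2}\leq1+\lambda\mathbb{E}[UV]+2\lambda^2\leq e^{\lambda\mathbb{E}[UV]+2\lambda^2}.
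\end{equation*}
Dividing by $e^{\lambda\mathbb{E}[UV]}$ proves the lemma.\qed

\section*{Appendix B: Proof of Theorem \ref{thm:main}}

Set $\gamma=\frac{\eta m_y}{2M_y}\leq\frac12$, and let $b_j=\frac1S\sum_{\psi\in\Delta_j^*}\psi$ be the centroid of the $j$th support. For $T\in\mathcal{T}$ and $\varphi\in\mathcal{D}$, define
\begin{equation*}
Z(T,\varphi)=M\sum_{j=1}^J\left(A_ju_j\cdot A_jv_j-u_j\cdot v_j\right),\qquad\text{where }u_j=\frac{y_j}{M_y},\quad v_j=\frac{T_j(\varphi)-b_j}{2}.
\end{equation*}
The vectors $u_j$ and $v_j$ have norm at most $1$. We first bound $1-R$ by an average of the variables $Z$, and then take an exponential moment.

\begin{enumerate}
\item Let $r_j=\sum_{\psi\in\widehat{\Delta}_j}\psi-\sum_{\psi\in\Delta_j^*}\psi$. Since $\sum_{\varphi\in\widehat{\Delta}_1}(\widehat{T}_j(\varphi)-b_j)=r_j$, linearity gives
\begin{equation*}
\sum_{\varphi\in\widehat{\Delta}_1}Z(\widehat{T},\varphi)=\frac{M}{2M_y}\left(\sum_{j=1}^Js_j\cdot A_jr_j-\sum_{j=1}^Jy_j\cdot r_j\right).
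\end{equation*}
The first sum in the parentheses is nonnegative by Eq.(\ref{eq:optimal}). In $r_j$ the correctly recovered atoms cancel, which leaves $k_j=S-|\Delta_j^*\cap\widehat{\Delta}_j|$ wrong atoms with a plus sign and $k_j$ true atoms with a minus sign. Pairing them and using Eq.(\ref{eq:margin}), we get $-y_j\cdot r_j\geq\eta m_yk_j$. As $\sum_jk_j=SJ(1-R)$, it follows that
\begin{equation}\label{eq:average}
\gamma MJ(1-R)\leq\frac1S\sum_{\varphi\in\widehat{\Delta}_1}Z(\widehat{T},\varphi).
\end{equation}

\item Take $\lambda=\frac{\alpha\gamma}{4}\leq\frac18$. By Eq.(\ref{eq:average}) and the convexity and positivity of the exponential,
\begin{equation}\label{eq:exponential}
e^{\lambda\gamma MJ(1-R)}\leq\frac1S\sum_{\varphi\in\widehat{\Delta}_1}e^{\lambda Z(\widehat{T},\varphi)}\leq\frac1S\sum_{T\in\mathcal{T}}\sum_{\varphi\in\mathcal{D}}e^{\lambda Z(T,\varphi)}.
\end{equation}
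The last sum no longer involves the output of the decoder. For fixed $(T,\varphi)$, the variable $Z(T,\varphi)$ is the sum of the $MJ$ independent terms $(g\cdot u_j)(g\cdot v_j)-u_j\cdot v_j$, one for each $j$ and each row $g$ of $\sqrt{M}A_j$. Lemma \ref{lem:product} applies to each term with $U=g\cdot u_j$ and $V=g\cdot v_j$, so $\mathbb{E}\,e^{\lambda Z(T,\varphi)}\leq e^{2\lambda^2MJ}$. Markov's inequality and Eq.(\ref{eq:exponential}) now yield
\begin{equation*}
\mathbb{P}(1-R\geq\alpha)\leq\frac{K|\mathcal{T}|}{S}\,e^{(2\lambda^2-\lambda\gamma\alpha)MJ}=\frac{K|\mathcal{T}|}{S}\,e^{-MJ\alpha^2\gamma^2/8},
\end{equation*}
which is Eq.(\ref{eq:main}).\qed
\end{enumerate}

\end{document}
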